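\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Kinetic Limit for Adaptive Networks\\
with Convergent Initial Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of MacLaurin's kinetic limit theorem, with its
exponential rate, for dense networks whose nodes and edges jump between
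finitely many states. Node rates are Lipschitz functions of a local mean
field, edge rates depend on the two endpoints, and the time horizon is
finite. The theorem needs a correction: under its printed assumption on the
initial data, the empirical measure may have no limit. We prove it when the
initial neighborhoods of the nodes also converge, on average over the nodes.
For arbitrary deterministic initial data we prove exponential concentration
around a deterministic measure, and this gives a necessary and sufficient
condition for the original conclusion. The proof discards the nodes whose
Poisson marks fall close to a jump threshold, and shows by induction that
the others follow independent copies exactly. Hoeffding's inequality is the
only concentration tool.
\end{abstract}

In an adaptive network the nodes respond to their edges, and the edges
respond to their endpoints. MacLaurin \cite{M} studies a dense Markovian
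network of this kind, with applications to neurons, epidemics and social
interaction in mind. His main result \cite[Theorem 1.4]{M} says that the
empirical measure of the node trajectories approaches the law of a
self-consistent process with memory, and that deviations have probability
exponentially small in the number of nodes. This paper gives a short proof
of that result.

One correction is unavoidable. The initial data in \cite{M} are constrained
only through an average over all pairs of nodes. This does not determine
even the degree distribution, and Proposition \ref{prop:counter} shows that
the theorem is false as printed. We therefore ask that the initial
neighborhoods converge, on average over the nodes. No valid case of the
original statement is lost: under the printed assumptions alone, we show
that its conclusion is equivalent to the convergence of an explicit sequence
of deterministic measures.

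The proof in \cite{M} combines a large deviation principle, Chernoff bounds
on a fine time grid, and a coupling in which node errors and edge errors
feed each other. Those errors are controlled by stopping times on a second
grid. We replace these steps by two observations. First, an edge cannot
differ from its coupled copy until one of its endpoints does, so edge errors
need not be counted. Second, a small change of field can affect a node only
if one of its Poisson marks lands close to the jump threshold. We call this
a \emph{near miss}. Actual coupling errors are correlated across the
network, but near misses at different nodes are independent. So
Hoeffding's inequality applies directly, and it is needed only at the times
when a node's clock rings. The bound on the probability of a near miss also
gives existence, uniqueness and stability of the limit.

The closest earlier result is due to Bayraktar and Wu \cite{BW}. They prove
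a law of large numbers for i.i.d.\ initial data and node rates linear in the
field, with error bounds in expectation. We use their observation that
conditioning on one node makes its edges independent in the limiting system.
Coupling to independent copies through the same noise is classical
\cite{Sz}. For adaptive networks it appears in \cite{BW,M}, in the mimicking
processes of \cite{BBHM1,BBHM2}, and in the diffusion model of \cite{FZ},
where an edge is written, as here, as a function of its endpoints and its
own noise. We first approximate the network by a self-consistent system on
the given finite graph. That step follows the $N$-intertwined approximation
\cite{KR,SK}, for which \cite{SK} gives exponential bounds on static
networks, and the independent systems of \cite{CP,JPS}. An exponentially
growing tolerance is already used in \cite{M}, and near misses are similar
in spirit to Sellke's infection thresholds \cite{Se}. What we add is the
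induction of Section \ref{sec:coupling} and the correction of the statement.

\subsection{Notation}

Fix $T>0$, finite sets $\Gamma$ and $\Gamma_E$, and a compact metric space
$(\cE,d_{\cE})$. Put $I_n=\{1,\ldots,n\}$ and
$\cY=\cP(\Gamma_E\times\Gamma)$. Let $\cD$ be the set of c\`adl\`ag paths
$[0,T]\to\Gamma$ with no jump at $T$; all node paths below lie in $\cD$
almost surely. It carries the separable metric
$d_T(z,y)=\int_0^T\one\{z_t\neq y_t\}\,dt$. We write $d_W$ for the
Wasserstein distance on $\cP(\cE\times\cD)$ with cost $d_{\cE}+d_T$, and
$\nu(\phi)=\int\phi\,d\nu$.

The total variation distance between probability measures is
\[
\norm{\nu-\nu'}=\sup_B\big(\nu(B)-\nu'(B)\big).
\]
For measures on $\cD$ or $\Gamma_E\times\cD$, we write $\norm{\nu-\nu'}_t$
for this distance after the paths are restricted to $[0,t]$.

We use two standard facts. The first is Hoeffding's inequality \cite{Ho}:
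if $Y$ is a sum of at most $n$ independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:hoeffding}
\PP(Y\leq \EE Y-ns)\leq e^{-2ns^2},\qquad s>0.
\end{equation}
The second is that the Wasserstein distance over a bounded separable metric
space generates the weak topology (\cite[Theorem 8.3.2]{Bo} together with
\cite[Theorem 11.8.2]{Du}).

\section{Model Outline}

Node $j\in I_n$ has a position $\theta^j_n\in\cE$ and a state
$\sigma^j_t\in\Gamma$. The edge $(j,k)$ has a state $J^{jk}_t\in\Gamma_E$.
Positions and initial states are deterministic and may depend on $n$. The
field seen by node $j$, and the empirical measure of the network, are
\[
\hat\mu^{n,j}_t=n^{-1}\sum_{k\in I_n}\delta_{(J^{jk}_t,\sigma^k_t)}\in\cY,
\qquad
\hat\mu^n=n^{-1}\sum_{j\in I_n}\delta_{(\theta^j_n,\sigma^j)}
\in\cP(\cE\times\cD).
\]
The network is the Markov chain in which node $j$ jumps from $\alpha$ to
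$\beta$ at rate $f_{\alpha\mapsto\beta}(\hat\mu^{n,j}_t)$, and edge $(j,k)$
jumps from $b$ to $a$ at rate $l_{b\mapsto a}(\sigma^j_t,\sigma^k_t)$. The
rates are nonnegative and may vanish, and each $f_{\alpha\mapsto\beta}$ is
Lipschitz. We set $f_{\alpha\mapsto\alpha}=l_{a\mapsto a}=0$. Let $M>0$
bound all the rates, let $L>0$ be a common Lipschitz constant of the
$f_{\alpha\mapsto\beta}$ in total variation, and put
\[
K=2L|\Gamma|,\qquad C=2^{|\Gamma_E||\Gamma|}\,|\Gamma|MT .
\]

The first two hypotheses are those of \cite{M}, except that we do not need
$\cE$ to be a manifold or $\mu_{\cE}$ to have a density.

\begin{hypothesis}\label{hyp:edges}
Either (\textbf{A}) the edges are symmetric, so that $J^{jk}$ and $J^{kj}$
are one variable, whose two prescribed rates agree, or (\textbf{B}) they are
separate variables for $j\neq k$. Distinct variables never jump together.
\end{hypothesis}

\begin{hypothesis}\label{hyp:pairs}
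There are $\mu_{\cE}\in\cP(\cE)$ and a continuous map
$v:\cE\times\cE\to\cP(\Gamma\times\Gamma\times\Gamma_E)$ such that, weakly,
\[
n^{-2}\sum_{j,k\in I_n}
\delta_{(\theta^j_n,\theta^k_n,\sigma^j_0,\sigma^k_0,J^{jk}_0)}
\longrightarrow
v_{\theta\eta}(\alpha,\beta,a)\,\mu_{\cE}(d\theta)\,\mu_{\cE}(d\eta).
\]
\end{hypothesis}

Call $x^j=(\theta^j_n,\sigma^j_0)\in S:=\cE\times\Gamma$ the type of node
$j$. For $x=(\theta,\alpha)$ put
\[
p(x)=\sum_{\beta,a}\int_{\cE}v_{\theta\eta}(\alpha,\beta,a)\,\mu_{\cE}(d\eta),
\qquad m(d\theta,\alpha)=p(\theta,\alpha)\,\mu_{\cE}(d\theta).
\]
Then $p$ is continuous, $m(p=0)=0$, and Hypothesis \ref{hyp:pairs} gives
$m_n:=n^{-1}\sum_j\delta_{x^j}\to m$ weakly. The initial neighborhood of
node $j$, and the neighborhood that $v$ predicts for type $x$, are the
following probability measures on $\Gamma_E\times S$:
\begin{equation}\label{eq:kappa}
\kappa^j_n=n^{-1}\sum_{k\in I_n}\delta_{(J^{jk}_0,x^k)},\qquad
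\kappa_x(a,d\eta,\beta)
=\frac{v_{\theta\eta}(\alpha,\beta,a)}{p(x)}\,\mu_{\cE}(d\eta).
\end{equation}
Where $p(x)=0$, let $\kappa_x$ be one fixed probability measure. The next
hypothesis is our correction. Without the absolute values it would follow
from Hypothesis \ref{hyp:pairs}.

\begin{hypothesis}\label{hyp:rows}
For every continuous $F:\Gamma_E\times S\to\mathbb{R}$,
\[
\lim_{n\to\infty}n^{-1}\sum_{j\in I_n}
\big|\kappa^j_n(F)-\kappa_{x^j}(F)\big|=0 .
\]
\end{hypothesis}

For example, suppose that $m_n\to m$ and that the initial edges are sampled
independently (up to symmetry) from laws depending continuously on the types
of their endpoints. Then Hypotheses \ref{hyp:pairs} and \ref{hyp:rows} hold
almost surely, by \eqref{eq:hoeffding} and the Borel--Cantelli lemma.

\subsection{Main Results}

Two deterministic probability measures on $\cE\times\cD$ appear in the
results. The first is the limit law $\mu$ of \cite{M}, constructed in
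\eqref{eq:mu}. The second, $\mu^n$, is defined in \eqref{eq:mun} by solving
the same equation on the actual initial graph.

\begin{theorem}\label{thm:main}
Under Hypotheses \ref{hyp:edges}, \ref{hyp:pairs} and \ref{hyp:rows},
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}n^{-1}\log\PP\big(d_W(\hat\mu^n,\mu)\geq\epsilon\big)<0
\quad\text{for every }\epsilon>0 .
\end{equation}
Under Hypotheses \ref{hyp:edges} and \ref{hyp:pairs} alone, \eqref{eq:main}
holds if and only if $\mu^n\to\mu$ weakly.
\end{theorem}

The probabilistic content is the following estimate, which makes no
convergence assumption.

\begin{theorem}\label{thm:finite}
Assume Hypothesis \ref{hyp:edges}, and let the positions and initial states
be arbitrary. For every measurable $\phi:\cE\times\cD\to[0,1]$, every
$\epsilon>0$ and every $n\geq 2e^{KT}/\epsilon$,
\[
\PP\big(|\hat\mu^n(\phi)-\mu^n(\phi)|\geq\epsilon\big)
\leq(2+Cn)\exp\big(-\tfrac12 n\epsilon^2e^{-2KT}\big).
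\]
\end{theorem}

Hypothesis \ref{hyp:rows} cannot simply be dropped from the first assertion
of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:counter}
There is a sequence of networks satisfying Hypotheses \ref{hyp:edges} and
\ref{hyp:pairs}, with $\mu_{\cE}$ uniform on a circle, for which
\eqref{eq:main} fails whatever probability measure is put in place of $\mu$.
\end{proposition}

\begin{proof}
Take $\cE=\mathbb{R}/\mathbb{Z}$, $\theta^j_n=j/n$, $\Gamma=\{-1,1\}$,
$\Gamma_E=\{0,1\}$ and $\sigma^j_0=1$. Let $l\equiv0$, and let both node
rates be $f(g)=1+g(\{1\}\times\Gamma)$. For even $n$, let $J^{jk}_0=1$
exactly when $j\equiv k\pmod 4$. For odd $n$, let $J^{jk}_0=1$ exactly when
$j$ and $k$ are both even. Each rule selects four of the sixteen pairs of
residues modulo $4$. So Hypothesis \ref{hyp:pairs} holds along the whole
sequence, with $v(1,1,1)=1/4$ and $v(1,1,0)=3/4$.

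The nodes flip independently at the constant rates $1+d_j$, where
$d_j=n^{-1}\sum_kJ^{jk}_0$. Hence $\EE\sigma^j_t=e^{-2(1+d_j)t}$. For the
Lipschitz function $\phi(\theta,z)=\int_0^Tz_t\,dt$, it follows that
$\hat\mu^n(\phi)$ converges in probability to
\[
\int_0^Te^{-2t}e^{-t/2}\,dt\ \text{ along even }n,\qquad
\int_0^Te^{-2t}\,\frac{1+e^{-t}}{2}\,dt\ \text{ along odd }n .
\]
The second number is strictly larger than the first.
\end{proof}

\begin{remark}
The argument in \cite{M} also relies on convergence of individual
neighborhoods. At $t=0$ the estimate \cite[(2.40)]{M} is deterministic. It
asserts that convergence uniformly in $j$, for test functions that do not
depend on position.
\end{remark}

\section{The Kinetic Limit}

We build every process by Poisson thinning. A \emph{node clock} is a Poisson
process of unit intensity on $(0,T)\times\Gamma\times[0,M]$, with counting
measure on $\Gamma$. Its points are called rings. At a ring $(t,\beta,u)$, a
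node in state $\alpha$ that sees the field $g$ moves to $\beta$ if
$u<f_{\alpha\mapsto\beta}(g)$, and otherwise stays where it is.

An \emph{edge clock} $\xi$ is defined in the same way, with $\Gamma_E$ in
place of $\Gamma$. Given $b\in\Gamma_E$ and $z,y\in\cD$, let
$\mathsf{J}(b,z,y,\xi)$ be the path that starts at $b$ and, at a ring
$(t,a,u)$, moves from its current state $c$ to $a$ if
$u<l_{c\mapsto a}(z_{t-},y_{t-})$. On $[0,t)$ this path depends on $z$ and
$y$ only through their restrictions to $[0,t)$.

An \emph{environment} is a measure $\rho\in\cP(\Gamma_E\times\cD)$. It
describes the initial edge to a random neighbor, together with that
neighbor's path. The field that it produces at a node with path $z$ is
\begin{equation}\label{eq:psi}
\psi_t(z,\rho)=\text{law of }\big(\mathsf{J}_{t-}(b,z,y,\xi),\,y_{t-}\big),
\end{equation}
where $(b,y)\sim\rho$ and $\xi$ is an independent edge clock. This field
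depends on $z$ only through its restriction to $[0,t)$. It is the image of
$\rho$ under a Markov kernel that reads $y$ only before time $t$. Hence it
is affine in $\rho$, and
\begin{equation}\label{eq:psilip}
\norm{\psi_t(z,\rho)-\psi_t(z,\rho')}\leq\norm{\rho-\rho'}_t .
\end{equation}

Given a node clock, construct ring by ring the path $Z$ that starts at
$\alpha$ and sees the field $\psi_t(Z,\rho)$ at time $t$. Denote its law by
$\Lambda(\alpha,\rho)$. Given also a nondecreasing \emph{tolerance}
$h:[0,T]\to[0,\infty)$, call a ring $(t,\beta,u)$ a \emph{near miss} if
\[
\big|u-f_{Z_{t-}\mapsto\beta}\big(\psi_t(Z,\rho)\big)\big|\leq Lh(t).
\]
Let $\tau$ be the time of the first near miss, with $\tau=\infty$ if there
is none.

\begin{lemma}\label{lem:near}
At a ring $(t,\beta,u)$ that is not a near miss, every field $g$ with
$\norm{g-\psi_t(Z,\rho)}\leq h(t)$ produces the same move from $Z_{t-}$ as
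$\psi_t(Z,\rho)$ does. Moreover, for $t\leq T$ and any environment $\rho'$,
\begin{align}
\PP(\tau\leq t)&\leq K\int_0^th(s)\,ds,\label{eq:near}\\
\norm{\Lambda(\alpha,\rho)-\Lambda(\alpha,\rho')}_t
&\leq K\int_0^t\norm{\rho-\rho'}_s\,ds.\label{eq:stab}
\end{align}
\end{lemma}

\begin{proof}
Changing the field to $g$ shifts the threshold by at most $Lh(t)$, so the
threshold stays on the same side of $u$. This proves the first assertion.

List the rings in time order. Condition on all their times and labels, and
on the marks $u$ of the rings before a given one, at time $s$. The threshold
at that ring is then determined, while its mark is uniform on $[0,M]$. So it
is a near miss with conditional probability at most $2Lh(s)/M$. Rings arrive
at rate $|\Gamma|M$, so the expected number of near misses up to time $t$ is
at most $K\int_0^th(s)\,ds$. This gives \eqref{eq:near}.

Finally, take $h(s)=\norm{\rho-\rho'}_s$, and drive a second node from
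$\alpha$ with the same clock in the environment $\rho'$. While the two paths
agree, their fields differ by at most $h$, by \eqref{eq:psilip}. By the
first assertion they therefore agree before $\tau$, and \eqref{eq:stab}
follows from \eqref{eq:near}.
\end{proof}

We now make the environment self-consistent. Let $X$ be a measurable space
of labels; we will need $X=S$ and $X=I_n$. For
$\pi\in\cP(\Gamma_E\times X)$ and a probability kernel $Q$ from $X$ to
$\cD$, define the environment
\[
\pi[Q]=\int\delta_b\otimes Q_x\;\pi(db,dx).
\]

\begin{theorem}\label{thm:fixed}
Let $x\mapsto\alpha_x\in\Gamma$ be measurable, and let $(\pi_x)_{x\in X}$ be
a probability kernel from $X$ to $\Gamma_E\times X$. There is exactly one
probability kernel $Q$ from $X$ to $\cD$ such that
\begin{equation}\label{eq:fixed}
Q_x=\Lambda\big(\alpha_x,\pi_x[Q]\big)\quad\text{for all }x\in X .
\end{equation}
\end{theorem}

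\begin{proof}
Write $\Phi(Q)_x$ for the right side. It is a kernel, because the fields
\eqref{eq:psi} are jointly measurable in $(x,t,z)$ and the path is obtained
from them by a finite recursion. By \eqref{eq:stab},
\[
\sup_x\norm{\Phi(Q)_x-\Phi(Q')_x}_t
\leq K\int_0^t\sup_x\norm{Q_x-Q'_x}_s\,ds .
\]
Probability kernels form a complete space under the metric
$\sup_x\norm{Q_x-Q'_x}$. The $r$th iterate of $\Phi$ has Lipschitz constant
at most $(KT)^r/r!$, which is less than $1$ for large $r$. So $\Phi$ has a
unique fixed point.
\end{proof}

From now on $Q$ denotes the solution for $X=S$,
$\alpha_{(\theta,\alpha)}=\alpha$ and $\pi_x=\kappa_x$. The limit law is
\begin{equation}\label{eq:mu}
\mu=\int_S\delta_\theta\otimes Q_x\;m(dx),\qquad x=(\theta,\alpha).
\end{equation}

\begin{remark}
This is the law specified in \cite[Theorem 2.2]{M}. Indeed, since
$m_n\otimes m_n\to m\otimes m$, Hypothesis \ref{hyp:pairs} gives
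$\sum_av_{\theta\eta}(\alpha,\beta,a)=p(\theta,\alpha)p(\eta,\beta)$ almost
everywhere. So for $m$-almost every $x=(\theta,\alpha)$, one samples
$\kappa_x[Q]$ by drawing $(\eta,y)\sim\mu$, and then drawing $b$ with
probability proportional to $v_{\theta\eta}(\alpha,y_0,b)$. Given the
endpoint paths, the law of $\mathsf{J}_t$ solves Kolmogorov's forward
equation, which is \cite[(2.1)]{M}. (The initial value printed there has to
be normalized, since the solution is required to be a probability vector.)
Thus \eqref{eq:psi} is the left limit of the field \cite[(2.8)]{M}, and the
two constructions prescribe the same initial law and jump intensities.
Requiring \eqref{eq:fixed} only $m$-almost everywhere gives no other law:
the $S$-marginal of $\kappa_x$ is $m$ for almost every $x$, so the
contraction estimate also holds with essential suprema.
\end{remark}

\subsection{$n$-dimensional Approximation}

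Apply Theorem \ref{thm:fixed} with $X=I_n$, $\alpha_j=\sigma^j_0$ and
$\pi_j=n^{-1}\sum_k\delta_{(J^{jk}_0,k)}$. We obtain laws $Q^j_n$ on $\cD$
and environments $\rho^j_n$ with
\begin{equation}\label{eq:finitefixed}
Q^j_n=\Lambda(\sigma^j_0,\rho^j_n),\qquad
\rho^j_n=n^{-1}\sum_{k\in I_n}\delta_{J^{jk}_0}\otimes Q^k_n .
\end{equation}
Define
\begin{equation}\label{eq:mun}
\mu^n=n^{-1}\sum_{j\in I_n}\delta_{\theta^j_n}\otimes Q^j_n .
\end{equation}
The convergence of the initial data enters the proof only through the next
lemma, which is deterministic.

\begin{lemma}\label{lem:det}
Under Hypotheses \ref{hyp:pairs} and \ref{hyp:rows}, $\mu^n\to\mu$ weakly.
\end{lemma}

\begin{proof}
Since $v$ is uniformly continuous, $x\mapsto\kappa_x$ is continuous in total
variation on the open set $\{p>0\}$. So is $x\mapsto Q_x$, because
\eqref{eq:stab} gives $\norm{Q_x-Q_{x'}}\leq KT\norm{\kappa_x-\kappa_{x'}}$
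whenever $x$ and $x'$ have the same $\Gamma$-coordinate.

We first show that
\[
e_n:=n^{-1}\sum_{j\in I_n}\norm{\kappa^j_n[Q]-\kappa_{x^j}[Q]}
\longrightarrow0 .
\]
Fix $r>0$ and put $\chi=\min(1,rp)$. For measurable
$B\subseteq\Gamma_E\times\cD$, let
$F_B(b,x)=\chi(x)\,(\delta_b\otimes Q_x)(B)$. The $S$-marginal of
$\kappa^j_n$ is $m_n$, so
\[
\kappa^j_n[Q](B)-\kappa_{x^j}[Q](B)
\leq\kappa^j_n(F_B)-\kappa_{x^j}(F_B)+m_n(1-\chi).
\]
The functions $F_B$ are equicontinuous on the compact space
$\Gamma_E\times S$. Where $p>0$ this follows from the continuity of $Q$, and
where $p=0$ it follows from $0\leq F_B\leq\chi$. By the Arzel\`a--Ascoli
theorem, finitely many of them approximate all the others uniformly to
within $1/r$. Applying Hypothesis \ref{hyp:rows} to these finitely many
functions gives $\limsup_ne_n\leq2/r+m(1-\chi)$. This bound tends to $0$ as
$r\to\infty$.

Now let $\Delta_t=n^{-1}\sum_j\norm{Q^j_n-Q_{x^j}}_t$. By \eqref{eq:kappa}
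and \eqref{eq:finitefixed}, $\norm{\rho^j_n-\kappa^j_n[Q]}_s\leq\Delta_s$
for every $j$. Averaging \eqref{eq:stab} over $j$ therefore gives
\[
\Delta_t\leq K\int_0^t(\Delta_s+e_n)\,ds,
\]
and Gronwall's inequality gives $\Delta_T\leq e^{KT}e_n\to0$. For continuous
$\phi:\cE\times\cD\to[0,1]$, the function
$H(x)=(\delta_\theta\otimes Q_x)(\phi)$ is bounded, and it is continuous on
$\{p>0\}$, which has full $m$-measure. Hence $m_n(H)\to m(H)=\mu(\phi)$,
while $|\mu^n(\phi)-m_n(H)|\leq\Delta_T$.
\end{proof}

\subsection{Coupling of Systems}\label{sec:coupling}

Take node clocks $\omega^j$ and edge clocks $\xi^{jk}$, all independent,
except that $\xi^{jk}=\xi^{kj}$ in case (\textbf{A}). In both cases, for
fixed $j$, the clocks $(\xi^{jk})_{k\in I_n}$ are independent. Almost surely
there are finitely many rings, and distinct clocks never ring together. We
realize the network by processing the rings in time order, with node $j$
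seeing the field $\hat\mu^{n,j}_{t-}$ and with
\[
J^{jk}=\mathsf{J}(J^{jk}_0,\sigma^j,\sigma^k,\xi^{jk}).
\]
Let $\tilde\sigma^j$ be the node driven by $\omega^j$ from $\sigma^j_0$ in
the environment $\rho^j_n$. Its law is $Q^j_n$, by \eqref{eq:finitefixed}.
Put
\[
\hat G^j_t=\psi_t(\tilde\sigma^j,\rho^j_n),\qquad
\tilde J^{jk}=\mathsf{J}(J^{jk}_0,\tilde\sigma^j,\tilde\sigma^k,\xi^{jk}).
\]

Fix $\epsilon>0$, set $\gamma=\epsilon e^{-KT}$, and suppose that
$n\geq2/\gamma$. Use the tolerance $h(t)=\gamma e^{Kt}$, so that
$h(T)=\epsilon$. Let $\tau^j$ be the time of the first near miss of
$\tilde\sigma^j$. The pair $(\tilde\sigma^j,\tau^j)$ is a function of
$\omega^j$ alone, and \eqref{eq:near} gives
\begin{equation}\label{eq:slack}
\PP(\tau^j\leq t)\leq h(t)-\gamma .
\end{equation}
So the expected fraction of nodes with a near miss stays at least $\gamma$
below the tolerance. This margin will absorb the fluctuations.

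\begin{lemma}\label{lem:coupling}
There is an event $\mathcal{U}$ with
$\PP(\mathcal{U}^c)\leq Cne^{-n\gamma^2/2}$ on which
$\sigma^j_t=\tilde\sigma^j_t$ for all $j\in I_n$ and all $t\in[0,T]$ with
$t<\tau^j$.
\end{lemma}

We deduce the two theorems from this lemma, and then prove it.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $Y=\sum_j\phi(\theta^j_n,\tilde\sigma^j)\one\{\tau^j>T\}$. The terms are
independent, and \eqref{eq:slack} gives
$n^{-1}\EE Y\geq\mu^n(\phi)-\epsilon+\gamma$. On $\mathcal{U}$ we have
$\hat\mu^n(\phi)\geq n^{-1}Y$. By \eqref{eq:hoeffding},
\[
\PP\big(\mathcal{U}\cap\{\hat\mu^n(\phi)\leq\mu^n(\phi)-\epsilon\}\big)
\leq e^{-2n\gamma^2}.
\]
Add the same bound for $1-\phi$ and the bound on $\PP(\mathcal{U}^c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:det}, it is enough to prove the equivalence. Suppose that
$\mu^n\to\mu$, and fix $\epsilon>0$. Since $d_W$ generates the weak
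topology, there are $\epsilon'>0$ and finitely many continuous
$\phi_i:\cE\times\cD\to[0,1]$ such that $d_W(\nu,\mu)\geq\epsilon$ implies
$\max_i|\nu(\phi_i)-\mu(\phi_i)|\geq2\epsilon'$. For large $n$ we have
$\max_i|\mu^n(\phi_i)-\mu(\phi_i)|\leq\epsilon'$, and so
\[
\PP\big(d_W(\hat\mu^n,\mu)\geq\epsilon\big)
\leq\sum_i\PP\big(|\hat\mu^n(\phi_i)-\mu^n(\phi_i)|\geq\epsilon'\big).
\]
Theorem \ref{thm:finite} now gives \eqref{eq:main}.

Conversely, \eqref{eq:main} implies that $\hat\mu^n(\phi)\to\mu(\phi)$ in
probability for every continuous $\phi$ with values in $[0,1]$. By Theorem
\ref{thm:finite}, $\hat\mu^n(\phi)-\mu^n(\phi)\to0$ in probability. Hence
$\mu^n(\phi)\to\mu(\phi)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
For $B\subseteq\Gamma_E\times\Gamma$, count only the neighbors that have had
no near miss so far:
\[
R^j_t(B)=n^{-1}\sum_{k\neq j}
\one\big\{\tau^k>t,\ (\tilde J^{jk}_{t-},\tilde\sigma^k_{t-})\in B\big\}.
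\]
Let $\mathcal{U}$ be the event that
\begin{equation}\label{eq:good}
R^j_t(B)\geq\hat G^j_t(B)-h(t)
\end{equation}
for every $j$, every $B$, and every time $t$ at which $\omega^j$ rings.

\emph{The probability of $\mathcal{U}$.} Fix $j$ and condition on
$\omega^j$. This fixes $\tilde\sigma^j$, $\hat G^j$ and the ring times of
$\omega^j$; let $t$ be one of those times. The $k$th term of $R^j_t(B)$ is
now a function of $(\omega^k,\xi^{jk})$, so the terms are independent. Since
$\psi_t$ is affine in the environment,
\[
\hat G^j_t=n^{-1}\sum_{k\in I_n}
\psi_t\big(\tilde\sigma^j,\delta_{J^{jk}_0}\otimes Q^k_n\big).
\]
For $k\neq j$, the $k$th term here is the conditional law of
$(\tilde J^{jk}_{t-},\tilde\sigma^k_{t-})$, by \eqref{eq:psi}. Omitting
$k=j$ lowers the average by at most $1/n\leq\gamma/2$. Imposing $\tau^k>t$
lowers it by at most $h(t)-\gamma$, by \eqref{eq:slack} and the independence
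of $\tau^k$ from $\omega^j$. Therefore
\[
\EE\big[R^j_t(B)\,\big|\,\omega^j\big]\geq\hat G^j_t(B)-h(t)+\gamma/2 .
\]
By \eqref{eq:hoeffding}, the inequality \eqref{eq:good} fails with
conditional probability at most $e^{-n\gamma^2/2}$. Sum over the
$2^{|\Gamma_E||\Gamma|}$ sets $B$ and over the rings of $\omega^j$, whose
expected number is $|\Gamma|MT$. Taking expectations and summing over $j$
gives $\PP(\mathcal{U}^c)\leq Cne^{-n\gamma^2/2}$.

\emph{Agreement on $\mathcal{U}$.} The two systems start together, and a
node moves only when its clock rings. So we may argue by induction over the
finitely many rings of the node clocks. Suppose that the assertion holds for
all nodes at all times before $t$, and that $\omega^j$ rings at time
$t<\tau^j$. If $\tau^k>t$, then both endpoints of the edge $(j,k)$ agree
with their copies on $[0,t)$. The edge and its copy have the same initial
state and the same clock, so they too agree on $[0,t)$. Thus every $k$
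counted in $R^j_t(B)$ is also counted in $\hat\mu^{n,j}_{t-}(B)$, and
\eqref{eq:good} gives
\[
\hat\mu^{n,j}_{t-}(B)\geq R^j_t(B)\geq\hat G^j_t(B)-h(t)
\quad\text{for all }B .
\]
This says that $\norm{\hat G^j_t-\hat\mu^{n,j}_{t-}}\leq h(t)$. The ring is
not a near miss, because $t<\tau^j$. Since
$\sigma^j_{t-}=\tilde\sigma^j_{t-}$, Lemma \ref{lem:near} gives
$\sigma^j_t=\tilde\sigma^j_t$, which completes the induction.
\end{proof}

\end{document}
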